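\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ft}{\overline F}
\newcommand{\Gt}{\overline G}
\newcommand{\Ht}{\overline H}
\DeclareMathOperator{\acc}{acc}

\begin{document}

\title{How closely can a phase-type scale mixture with discrete scaling match a Pareto tail?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the remainder $\mathbb P(SY>x)-Ax^{-\alpha}$, where $Y$ is phase-type and $S$ is an independent positive random variable. If the support of $S$ has $O(s^\rho)$ points below $s$, the remainder cannot decay faster than $\exp(-Cx^{\rho/(1+\rho)})$ for some finite $C$, and this power of $x$ is attained for every $Y$. For Erlang $Y$ we find the best $C$ in terms of the gaps of the support, by proving a converse of Breiman's lemma with a sharp remainder constant. For Erlang $Y$ and integer-valued $S$ we show that the envelope of the remainder given by zeta weights cannot be improved even by a constant factor. For other phase-type distributions, examples show that a non-dominant complex eigenvalue can set the optimal rate, and that zeta weights need not be optimal.
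\end{abstract}

\section{Introduction}

Let $Y$ have a phase-type (PH) distribution $G$, and let $S>0$ be independent of $Y$ with distribution $H$. The law $F$ of $X=SY$ is called a \emph{phase-type scale mixture} with \emph{scaling distribution} $H$. Its tail is
\begin{equation}\label{mix}
 \Ft(x)=\int_0^\infty \Gt(x/s)\dd H(s).
\end{equation}
When $H$ is discrete, $X$ is the absorption time of a Markov jump process with countably many states. \citet{BNS} used this structure to compute ruin probabilities for heavy-tailed claims. We ask how much accuracy in the tail must be given up in exchange for discreteness.

Our starting point is the work of \citet{RX}, who compare the series \eqref{mix} with an integral. For zeta scaling their method gives a Pareto tail with relative error $O(1/x)$ (their Proposition 4.1 and Example 4.2). They also show that the support matters: with Erlang $G$, scaling on a geometric progression destroys regular variation. That argument rests on the converse of Breiman's lemma due to \citet{JMRS}. The converse holds for Erlang distributions, but \citet{ABBY} showed that it fails for some PH distributions. These results concern the first order of the tail. They leave open how small the error can be made by choosing the weights and the support.

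Two other bodies of work are close to this question. The first is the approximation of $x^{-\alpha}$ by finite exponential sums \citep{BH,BM,McLean}. The sharp asymptotic number of terms for a given uniform error on $[1,\infty)$ appears in the recent preprint \citet[Theorem 3.2]{SGA}. In our problem the sum is infinite, and the error must decay much faster than the target. The second is Tauberian remainder theory for the Laplace transform, developed by Avakumovi\'c, Freud, Korevaar, Ganelius and Ingham; see \citet[Chapter VII]{Korevaar}. There it is classical that exponentially small remainders in the transform give power remainders in the measure. Sharp constants are known in complex Tauberian theorems \citep{GV,DV}, and we borrow the use of extremal majorants from that setting. We know of no earlier source for the sharp constants below.

Fix $\rho>0$ and put $\gamma=\rho/(1+\rho)$. Our first result is a sharp converse of Breiman's lemma for Erlang $G$ with rate $\lambda$ and arbitrary $H$. Define
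\begin{equation}\label{crho}
 c_\rho(\Delta)=\Big(\frac{\lambda}{\gamma}\Big)^{\gamma}
 \Big(\frac{2\pi}{(1-\gamma)\Delta}\Big)^{1-\gamma}\sin\frac{\pi\gamma}{2},\qquad \Delta>0 .
\end{equation}
If $\Ft(x)-Ax^{-\alpha}=O(\e^{-cx^\gamma})$ for every $c<c_\rho(\Delta)$, then $\Ht$ is a Pareto tail with relative error at most $(\alpha\Delta/(2\rho)+o(1))s^{-\rho}$, and the gaps in the support of $S^\rho$ are asymptotically at most $\Delta$ (Theorem \ref{converse}). A power of a zeta variable attains both bounds. Hence $c_\rho(\Delta)$ is the best rate over all weights and all supports with asymptotic gaps at least $\Delta$ (Corollary \ref{gaps}).

Secondly, we solve the problem on the integers more precisely. For Erlang $G$ with $k$ phases, the remainder under zeta scaling oscillates with an explicit amplitude
\[
 Z(x)=\text{const}\cdot x^{(2k-2\alpha-3)/4}\,\e^{-2\sqrt{\pi\lambda x}} .
\]
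We prove that \emph{every} scaling distribution on the positive integers satisfies
\[
 \limsup_{x\to\infty}\frac{|\Ft(x)-Ax^{-\alpha}|}{Z(x)}\ge1
\]
(Theorem \ref{zetaopt}). The estimate $O(1/x)$ can therefore be improved to a stretched exponential one, and no change of weights improves it further. We also find the optimal exponential rate for a wider class of $G$, which includes all finite Erlang mixtures with a common rate (Theorem \ref{angle}).

Thirdly, we give a lower bound for every PH distribution, with no condition on its eigenvalues (Theorem \ref{universal}). It shows that $\gamma$ is the optimal power of $x$ for supports with $O(s^\rho)$ points below $s$. We do not determine the best constant in this generality.

Section \ref{prelim} fixes notation. Section \ref{general} treats general scaling distributions, Section \ref{discrete} treats discrete ones, and Section \ref{conclusion} concludes. The classical results we use are stated in the Appendix.

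\section{Preliminaries}\label{prelim}

Throughout, $G$ is a PH distribution with no atom at zero. Its tail has the form
\begin{equation}\label{PH}
 \Gt(y)=\sum_{j}P_j(y)\,\e^{-\lambda_jy},\qquad P_j(y)=\sum_l P_{jl}\,y^l,
\end{equation}
with finitely many nonzero polynomials $P_j$ and distinct numbers $\lambda_j$. We call the $\lambda_j$ the \emph{rates} of $G$. They have positive real parts, they form a set closed under conjugation, and each $-\lambda_j$ is an eigenvalue of the sub-intensity matrix. The $\mathrm{Erlang}(k,\lambda)$ distribution has tail $\sum_{l<k}(\lambda y)^l\e^{-\lambda y}/l!$.

We write $\N=\{1,2,\dots\}$. The letter $C$ denotes constants that may change from line to line, and complex powers take their principal values. A function is \emph{exponentially small} if it is $O(\e^{-\delta x})$ for some $\delta>0$. It is \emph{rapidly decreasing} if it is $O((1+|x|)^{-N})$ for every $N$.

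\subsection{Remainders and zeta-type scalings}

Fix $\alpha,A,\rho>0$ and put
\[
 \kappa=A/\E Y^\alpha,\qquad \beta=\alpha/\rho,\qquad \gamma=\rho/(1+\rho).
\]
Note that $\rho(1-\gamma)=\gamma$. The \emph{remainder} and the \emph{accuracy} of $H$ are
\[
 R_H(x)=\Ft(x)-Ax^{-\alpha},\qquad
 \acc_\rho(H)=\liminf_{x\to\infty}\frac{-\log|R_H(x)|}{x^\gamma}.
\]
A change of variables gives
\begin{equation}\label{exact}
 \int_0^\infty\Gt(x/s)\,\alpha\kappa s^{-\alpha-1}\dd s=Ax^{-\alpha}.
\end{equation}
Hence the Pareto distribution $H_0$ with tail $\min(1,\kappa s^{-\alpha})$ has an exponentially small remainder.

We say that $H$ is of \emph{zeta type} $(\rho,\Delta)$ if it is carried by the points $(n\Delta)^{1/\rho}$, $n\in\N$, and gives the $n$th point mass $\beta\kappa\Delta\,(n\Delta)^{-\beta-1}$ for all large $n$. Such distributions exist for every $\kappa$. The choice of the first few masses changes $\Ft$ by an exponentially small amount. Type $(1,1)$ means masses $\alpha\kappa n^{-\alpha-1}$ at large integers, and for one value of $A$ it includes the zeta distribution with parameter $\alpha+1$.

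We will use the weighted arithmetic--geometric mean inequality in the form
\begin{equation}\label{amgm}
 \min_{r>0}\,(Ur+Vr^{-\rho})=\Big(\frac U\gamma\Big)^\gamma\Big(\frac V{1-\gamma}\Big)^{1-\gamma},\qquad U,V>0.
\end{equation}

\section{Tail accuracy of general scale mixtures}\label{general}

In this section $G$ is $\mathrm{Erlang}(k,\lambda)$ and $H$ is arbitrary. We first show that the size of the remainder controls the characteristic function of $S^\rho$ on an explicit interval. We then turn this into information about $\Ht$.

\subsection{From the remainder to the transform}

The following generalized Bessel function \citep{Wright} undoes the multiplication by $Y$:
\[
 W_a(x)=\sum_{n=0}^\infty\frac{(-a)^nx^{\rho n}}{n!\;\E Y^{\rho n}},\qquad a\in\mathbb C,\ x\ge0 .
\]

\begin{lemma}\label{transfer}
Let $G$ be $\mathrm{Erlang}(k,\lambda)$, and let $S,S_1$ be scaling variables with mixtures $F,F_1$. Put $D=\Ft-\Ft_1$ and $\Psi(a)=\E\e^{-aS^\rho}-\E\e^{-aS_1^\rho}$ for $\Re a\ge0$.
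\begin{enumerate}
\item[(i)] If $\Re a\ge0$ and $(|W_a|+|W_a'|)|D|$ is integrable, then $\Psi(a)=\int_0^\infty W_a'(x)D(x)\dd x$.
\item[(ii)] If $D(x)=O(\e^{-cx^\gamma})$ for every $c<c_\rho(\Delta)$, then $\Psi$ extends analytically to a neighborhood of each point $\ii y$ with $y$ real and $|y|<2\pi/\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By rescaling $x$ we may take $\lambda=1$, so that $\E Y^{\rho n}=\Gamma(k+\rho n)/\Gamma(k)$.

(i) Termwise integration gives $\E W_a(sY)=\e^{-as^\rho}$ for all $a$ and all $s>0$. The function $W_{-2|a|}$ is increasing and dominates both $|W_a(x)|$ and $x|W_a'(x)|/\rho$. Since $\E W_{-2|a|}(sY)<\infty$ for all $s$, both $W_a$ and $W_a'$ are $O(\e^{\varepsilon x})$ at infinity for every $\varepsilon>0$. Exponential tilting of the Erlang density gives
\[
 \E\big[W_a(sY)\e^{-\varepsilon sY}\big]=(1+\varepsilon s)^{-k}\exp\Big\{-a\Big(\frac s{1+\varepsilon s}\Big)^\rho\Big\}.
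\]
Integrate this against the difference of the two scaling distributions. After integration by parts, the left side becomes $\int_0^\infty(W_a'-\varepsilon W_a)\e^{-\varepsilon x}D\dd x$. Now let $\varepsilon\downarrow0$ and use dominated convergence on both sides.

(ii) Hankel's integral for $1/\Gamma$ yields
\begin{equation}\label{hankel}
 W_a(x)=\frac{\Gamma(k)\,x^{\gamma(1-k)}}{2\pi\ii}\int_{\mathcal C}\exp\big\{x^\gamma(t-at^{-\rho})\big\}\,t^{-k}\dd t,
\end{equation}
where $\mathcal C$ comes from $-\infty$, circles the origin counterclockwise and returns to $-\infty$. Fix $0<L<2\pi/\Delta$ and $\eta>0$. For $|\theta|\le\pi$ put
\[
 U(\theta)=\max(\cos\theta,0)+\eta,\qquad V(\theta)=L|\sin\rho\theta|+\eta .
\]
Let $r(\theta)$ be the minimizer in \eqref{amgm}, and let $c_\eta$ be the maximum over $\theta$ of the minimum value. Take for $\mathcal C$ the curve $r(\theta)\e^{\ii\theta}$, joined to $-\infty$ along the two sides of the negative axis.

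Let $a$ lie within distance $\eta$ of the segment $\ii[-L,L]$. For $t=r\e^{\ii\theta}$ we have $\Re(-at^{-\rho})\le V(\theta)r^{-\rho}$. So $\Re(t-at^{-\rho})$ is at most $c_\eta$ on the curve and at most $c_\eta-|t|$ on the half-lines. By \eqref{hankel} and its derivative in $x$,
\[
 |W_a(x)|+|W_a'(x)|\le Cx^C\e^{c_\eta x^\gamma},\qquad x\ge1,
\]
uniformly in these $a$. On $(0,1)$, $W_a$ is bounded and $W_a'(x)=O(x^{\rho-1})$.

It remains to estimate $c_\eta$. Let $0\le\theta\le\pi/2$ and $\theta'=\min(\rho\theta,\pi/2)$. The arithmetic--geometric mean inequality and the concavity of the sine give
\[
 (\cos\theta)^\gamma|\sin\rho\theta|^{1-\gamma}
 \le\gamma\sin(\tfrac\pi2-\theta)+(1-\gamma)\sin\theta'
 \le\sin\big(\gamma(\tfrac\pi2-\theta)+(1-\gamma)\theta'\big)\le\sin\tfrac{\pi\gamma}2 ,
\]
where the last step uses $(1-\gamma)\theta'\le\gamma\theta$. Hence $\lim_{\eta\downarrow0}c_\eta\le c_\rho(2\pi/L)<c_\rho(\Delta)$. For small $\eta$ the integral in (i) therefore converges uniformly in a neighborhood of $\ii[-L,L]$, and it is the required extension.
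\end{proof}

\subsection{A sharp converse of Breiman's lemma}

Let $\Theta=\mathbf 1_{[0,\infty)}$. Write $\mathcal S_L$ for the real Schwartz functions whose Fourier transform $\int f(t)\e^{-\ii yt}\dd t$ has compact support in $(-L,L)$. Beurling's majorant of $\Theta$ approaches its limits too slowly for our purpose, so we modify it.

\begin{lemma}\label{majorant}
For all $L,\varepsilon>0$ there is a function $M\ge\Theta$ such that $M'\in\mathcal S_L$, the difference $M-\Theta$ is rapidly decreasing, and $\int(M-\Theta)\le\pi/L+\varepsilon$.
\end{lemma}

\begin{proof}
Choose $L'<L$ with $\pi/L'<\pi/L+\varepsilon$. Choose $\chi\in\mathcal S_{L'}$ with $0\le\chi\le1=\chi(0)$ and $\chi\ge1/2$ on $[0,1]$. For instance, take the squared Fourier transform of a smooth even probability density with small support. Put
\[
 J(t)=\frac{\int_{-\infty}^t\chi}{\int\chi},\qquad
 M_1(t)=J(t)+2\sum_{n\in\mathbb Z}\chi(t-n)\sup_{[n,n+1]}|J-\Theta| .
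\]
Then $M_1\ge\Theta$, $M_1'\in\mathcal S_{L'}$, and $M_1-\Theta$ is rapidly decreasing.

Let $B$ be the majorant of type $L'$ in Theorem \ref{beurling}, and set
\[
 M(t)=M_1(t)+\chi(\delta t)\big(B(t)-M_1(t)\big).
\]
At each point this is a convex combination of two majorants of $\Theta$. The function $B-M_1$ is bounded with spectrum in $[-L',L']$, so all its derivatives are bounded. The last term therefore lies in $\mathcal S_L$ when $(1+\delta)L'<L$. Finally,
\[
 \int(M-\Theta)\le\frac\pi{L'}+\int(1-\chi(\delta t))(M_1-\Theta)(t)\dd t,
\]
and the last integral tends to zero with $\delta$.
\end{proof}

\begin{theorem}\label{converse}
Let $G$ be $\mathrm{Erlang}(k,\lambda)$, and let $H$ be any distribution on $(0,\infty)$ with $\acc_\rho(H)\ge c_\rho(\Delta)$. Then
\begin{equation}\label{sharp}
 \limsup_{s\to\infty}\;s^\rho\,\Big|\frac{\Ht(s)}{\kappa s^{-\alpha}}-1\Big|\le\frac{\alpha\Delta}{2\rho}.
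\end{equation}
Moreover, for each $\Delta'>\Delta$ we have $\mathbb P(v<S^\rho<v+\Delta')>0$ for all large $v$.
\end{theorem}

\begin{proof}
Let $\mu$ and $\mu_0$ be the laws of $S^\rho$ under $H$ and under the Pareto distribution $H_0$. For large $t$, $\mu_0$ has density $\beta\kappa t^{-\beta-1}$. By Lemma \ref{transfer}(ii), the Fourier transform of $\mu-\mu_0$ is smooth on $(-L,L)$, where $L=2\pi/\Delta$.

Take $M$ from Lemma \ref{majorant} and put $T(v)=\int M(t-v)\dd(\mu-\mu_0)(t)$. The Fourier transform of $T'$ is smooth and compactly supported, so $T'$ is a Schwartz function. Also $T(v)\to0$ as $v\to\infty$. Hence $T(v)=O(v^{-N})$ for every $N$. Since $M-\Theta$ is rapidly decreasing,
\begin{align*}
 \mu[v,\infty)&\le\mu_0[v,\infty)+\int(M-\Theta)(t-v)\dd\mu_0(t)+T(v)\\
 &\le\kappa v^{-\beta}+\big(\Delta/2+\varepsilon+o(1)\big)\beta\kappa v^{-\beta-1}.
\end{align*}
The same argument with the minorant $1-M(-t)$ of $\mathbf 1_{(0,\infty)}$ gives
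\[
 \mu(v,\infty)\ge\kappa v^{-\beta}-\big(\Delta/2+\varepsilon+o(1)\big)\beta\kappa v^{-\beta-1}.
\]
Setting $v=s^\rho$ and letting $\varepsilon\downarrow0$ proves \eqref{sharp}. Subtracting the first bound at $v+\Delta'$ from the second at $v$ gives
\[
 \mu(v,v+\Delta')\ge\big(\Delta'-\Delta-2\varepsilon+o(1)\big)\beta\kappa v^{-\beta-1},
\]
which proves the last assertion.
\end{proof}

\section{Discrete scaling distributions}\label{discrete}

We begin with the upper bounds. They come from Poisson summation, the standard tool for trapezoidal discretizations of this kind \citep[cf.][]{BM}.

\begin{proposition}\label{upper}
Let $H$ be of zeta type $(\rho,\Delta)$. Then $\acc_\rho(H)>0$ for every PH distribution $G$. If $G$ is $\mathrm{Erlang}(k,\lambda)$, then $\acc_\rho(H)\ge c_\rho(\Delta)$.
\end{proposition}

\begin{proof}
Put $f(t)=\beta\kappa t^{-\beta-1}\Gt(xt^{-1/\rho})$ for $t>0$, and $f(t)=0$ otherwise. This function is smooth, and it and its derivatives are $O(t^{-\beta-1})$ at infinity. By \eqref{exact} its integral is $Ax^{-\alpha}$. Poisson summation gives, up to an exponentially small term,
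\begin{equation}\label{poisson}
 R_H(x)=2\Re\sum_{m=1}^\infty\int_0^\infty f(t)\,\e^{-2\pi\ii mt/\Delta}\dd t .
\end{equation}
Choose $0<\theta<\pi/2-\max_j|\arg\lambda_j|$ with $\rho\theta\le\pi/2$, and rotate the path to $t=r\e^{-\ii\rho\theta}$. This is allowed because, in the sector swept, $f$ is analytic, tends to zero at the origin and is $O(|t|^{-\beta-1})$.

Put $U=\min_j\Re(\lambda_j\e^{\ii\theta})>0$ and $V=2\pi\sin(\rho\theta)/\Delta$. For $0<\varepsilon<1/2$ we have $|\Gt(y\e^{\ii\theta})|\le C\e^{-(1-\varepsilon)Uy}$. Also $\sum_{m\ge1}\e^{-mVr}\le(1+(Vr)^{-1})\e^{-Vr}$. For $x\ge1$ the right side of \eqref{poisson} is thus bounded in modulus by
\[
 C\int_0^\infty\frac{1+r^{-1}}{r^{\beta+1}}\,\e^{-(1-\varepsilon)(Uxr^{-1/\rho}+Vr)}\dd r
 \le C\exp\Big\{-(1-2\varepsilon)\Big(\frac{Ux}\gamma\Big)^\gamma\Big(\frac V{1-\gamma}\Big)^{1-\gamma}\Big\},
\]
where we used \eqref{amgm}. In the Erlang case take $\theta=(1-\gamma)\pi/2$. Then $\cos\theta=\sin\rho\theta=\sin(\pi\gamma/2)$, which gives \eqref{crho}.
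\end{proof}

On the integers the terms of \eqref{poisson} can be evaluated.

\begin{example}[Zeta scaling]\label{zeta}
Let $H$ be of zeta type $(1,1)$. For every PH distribution $G$,
\begin{equation}\label{zetarate}
 \acc_1(H)\ge2\sqrt{\pi\min_j\big(|\lambda_j|-|\Im\lambda_j|\big)} .
\end{equation}
If $G$ is $\mathrm{Erlang}(k,\lambda)$, then
\begin{equation}\label{zetaexact}
 R_H(x)=Z(x)\big(\cos(2\sqrt{\pi\lambda x}-\varphi)+o(1)\big),
\end{equation}
where $\varphi=(2\alpha+2k-3)\pi/8$ and
\begin{equation}\label{Z}
 Z(x)=\frac{2\sqrt\pi\,\alpha\kappa\,(2\pi)^{(2\alpha+2k-3)/4}}{(k-1)!}\,(\lambda x)^{(2k-2\alpha-3)/4}\,\e^{-2\sqrt{\pi\lambda x}} .
\end{equation}
\end{example}

\begin{proof}
By \eqref{PH} and \eqref{Kint}, the right side of \eqref{poisson} equals
\[
 4\alpha\kappa\,\Re\sum_{m\ge1}\sum_{j,l}P_{jl}\,x^l\Big(\frac{2\pi\ii m}{\lambda_jx}\Big)^{(\alpha+l)/2}K_{\alpha+l}\big(2\sqrt{2\pi\ii m\lambda_jx}\big).
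\]
Since $\Re\sqrt{2\pi\ii\lambda_j}=\sqrt{\pi(|\lambda_j|-\Im\lambda_j)}$, the asymptotic formula for $K_\nu$ gives \eqref{zetarate}. In the Erlang case the term with $m=1$ and $l=k-1$ gives \eqref{zetaexact}, and the other terms add up to $o(Z(x))$.
\end{proof}

No other weights on the integers do better than \eqref{zetaexact}. The proof has two steps. Periodicity forces every competitor to contain the oscillation in \eqref{zetaexact}. Analyticity then excludes the higher harmonics that would be needed to flatten its peaks.

\begin{theorem}\label{zetaopt}
Let $G$ be $\mathrm{Erlang}(k,\lambda)$. For all $\alpha,A>0$ and every distribution $H$ on $\N$,
\[
 \limsup_{x\to\infty}\frac{|\Ft(x)-Ax^{-\alpha}|}{Z(x)}\ge1 .
\]
Equality holds if $H$ is of zeta type $(1,1)$.
\end{theorem}

\begin{proof}
The case of equality is \eqref{zetaexact}. Take $\lambda=1$, and put $u=2\sqrt{\pi x}$ and $w(u)=R_H(x)/Z(x)$. We may assume that $w$ is bounded on $[1,\infty)$. Fix an integer $N\ge\alpha+2$, put $q=N-\alpha-1$, and write
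\[
 \langle f\rangle_\delta=\frac{\delta^{q+1}}{\Gamma(q+1)}\int_1^\infty f(u)\,u^q\e^{-\delta u}\dd u .
\]

\emph{Step 1.} We show that
\begin{equation}\label{mean}
 \big\langle w(u)\cos(u-\varphi)\big\rangle_\delta\to\tfrac12,\qquad\delta\downarrow0 .
\end{equation}
Apply Lemma \ref{transfer} with $\rho=\Delta=1$ and $S_1$ of zeta type $(1,1)$. By \eqref{zetaexact},
\[
 D(x)=Z(x)\big(w(u)-\cos(u-\varphi)+o(1)\big),
\]
so $\Psi$ is analytic near $0$. Both scaling variables are integer-valued, so $\Psi$ has period $2\pi\ii$. It is therefore also analytic near $-2\pi\ii$.

With the functions $\omega_m$ of the Appendix, $W_a(x)=\Gamma(k)\omega_k(-ax)$. By \eqref{omega}, part (i) of the lemma applies on the open set where $\Re a>0$ and $|\Im\sqrt a|<\sqrt\pi$, and there we may differentiate under the integral:
\begin{equation}\label{deriv}
 \frac{\mathrm d^N}{\mathrm da^N}\frac{\Psi(a)}a=(-1)^{N+1}\Gamma(k)\int_0^\infty x^N\omega_{k+N+1}(-ax)D(x)\dd x .
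\end{equation}
Take $a=-\pi(1-\delta+\ii)^2$ with $0<\delta<1/2$. This point lies in the open set and tends to $-2\pi\ii$ as $\delta\downarrow0$. So the left side of \eqref{deriv} stays bounded.

On the right side, $2\sqrt{-ax}=(1-\delta+\ii)u$. By \eqref{omega} and \eqref{Z}, the power of $x$ in the integrand is
\[
 N+\frac14-\frac{k+N+1}2+\frac{2k-2\alpha-3}4=\frac{N-\alpha}2-1 .
\]
As $\mathrm dx=u\dd u/(2\pi)$, the integral equals
\[
 O(1)+b_\delta\int_1^\infty u^q\e^{-\delta u}\e^{\ii u}\big(w(u)-\cos(u-\varphi)+o(1)\big)\dd u .
\]
Here $b_\delta$ has a nonzero limit as $\delta\downarrow0$, and the term $o(1)$ is bounded and tends to zero as $u\to\infty$, uniformly in $\delta$. Hence $\langle\e^{\ii u}(w(u)-\cos(u-\varphi))\rangle_\delta\to0$. Multiply by $\e^{-\ii\varphi}$ and take real parts. Since $\langle\cos^2(u-\varphi)\rangle_\delta\to1/2$, we obtain \eqref{mean}.

\emph{Step 2.} Because $S\ge1$, formula \eqref{mix} extends $\Ft$ to an entire function, which is $O((1+|x|)^{k-1})$ on $\Re x\ge0$. So $w$ is analytic on the region $|\arg u|\le\pi/4$, $|u|\ge1$, where it satisfies $|w(u)|\le C|u|^C\e^{\Re u}$. On the rays $\arg u=\pm\pi/4$ we have $\Re u=|\Im u|$. Thus $w(u)\e^{2\ii u}$ is bounded on the boundary of the upper half of the region, and $w(u)\e^{-2\ii u}$ on the boundary of the lower half. The Phragm\'en--Lindel\"of principle gives
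\begin{equation}\label{PL}
 |w(u)|\le C\e^{2|\Im u|},\qquad|\arg u|\le\pi/4,\ |u|\ge1 .
\end{equation}

Put $f(u)=w(u)u^q\e^{-\delta u}$, and take $1\le v<v'$ in $\varphi+\pi/2+\pi\mathbb Z$. Integrate $f(u)/\sin(u-\varphi)$ around the trapezium $v\le\Re u\le v'$, $|\Im u|\le\Re u$. On the upper and lower halves of its boundary, respectively,
\[
 \frac1{\sin(u-\varphi)}=\mp2\ii\,\e^{\pm\ii(u-\varphi)}+O(\e^{-3|\Im u|}).
\]
By Cauchy's theorem the two main terms contribute $4\ii\int_v^{v'}f(u)\cos(u-\varphi)\dd u$. By \eqref{PL}, the error terms have integrand $O(|u|^q\e^{-\delta\Re u-|\Im u|})$. Their integral over the side $\Re u=v'$ tends to zero as $v'\to\infty$. Over the other sides it is bounded uniformly in $\delta$ and $v'$. With $u_j=\varphi+j\pi$, the residue theorem now gives
\[
 4\int_v^\infty f(u)\cos(u-\varphi)\dd u=2\pi\sum_{u_j>v}(-1)^jw(u_j)\,u_j^q\e^{-\delta u_j}+O(1).
\]
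Multiply by $\delta^{q+1}/\Gamma(q+1)$ and let $\delta\downarrow0$. The left side tends to $2$ by \eqref{mean}. Since $\pi\sum_{u_j>v}u_j^q\e^{-\delta u_j}\sim\Gamma(q+1)\delta^{-q-1}$, the upper limit of the right side is at most $2\sup_{u\ge v}|w(u)|$. So this supremum is at least $1$ for arbitrarily large $v$.
\end{proof}

Periodicity also gives the optimal exponential rate beyond the Erlang case. The relevant rate of $G$ is the one that makes the largest angle with the real axis.

\begin{theorem}\label{angle}
Suppose that $G$ has a rate $\lambda_*$ with $\arg\lambda_*<\arg\lambda_j$ for all its other rates $\lambda_j$. Then every distribution $H$ on $\N$ satisfies
\[
 \acc_1(H)\le2\sqrt{\pi\big(|\lambda_*|-|\Im\lambda_*|\big)} .
\]
If $\lambda_*$ also minimizes $|\lambda_j|-|\Im\lambda_j|$, then zeta type $(1,1)$ attains this bound. In particular, this is so whenever $G$ has a single rate.
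\end{theorem}

\begin{proof}
The second assertion follows from the first and \eqref{zetarate}. Suppose that $R_H(x)=O(\e^{-c\sqrt x})$ for some $c$ above the bound. Let $X_0$ be the product of a standard exponential variable and an independent Pareto variable $S_0$, chosen so that the tail $\Ft_0$ of $X_0$ differs from $Ax^{-\alpha}$ by an exponentially small term.

For $a>0$ the function $\omega_1(-ax)$ is bounded in $x\ge0$, and
\begin{equation}\label{laplace}
 \int_0^\infty\omega_1(-by)\e^{-\lambda y}\dd y=\lambda^{-1}\e^{-b/\lambda},\qquad b>0,\ \Re\lambda>0 .
\end{equation}
In particular $\E\omega_1(-aX_0)=\E\e^{-aS_0}$, and integration by parts gives
\begin{equation}\label{B}
 \E\omega_1(-aX)=\E\e^{-aS_0}-a\int_0^\infty\omega_2(-ax)(\Ft-\Ft_0)(x)\dd x,\qquad a>0 .
\end{equation}
The first term on the right is $a^\alpha$ times an incomplete gamma function, up to a constant, so it continues to $\mathbb C\setminus(-\infty,0]$. By \eqref{omega}, the second is analytic on the convex region $\Omega=\{|a|-\Re a<c^2/2\}$.

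Differentiating \eqref{laplace} in $\lambda$ shows that $\E\omega_1(-bY)=\sum_jQ_j(b)\e^{-b/\lambda_j}$, where $Q_j(b)=\sum_lQ_{jl}b^l$ is nonzero and has the same degree as $P_j$. With $\Phi(a)=\E\e^{-aS}$, the left side of \eqref{B} is therefore
\[
 \sum_jB_j(a),\qquad B_j(a)=\sum_lQ_{jl}(-a)^l\,\Phi^{(l)}(a/\lambda_j).
\]
Each $B_j$ is analytic on the half-plane $\Re(a/\lambda_j)>0$.

Put $a_*=2\pi\ii\lambda_*$. Since $\arg\lambda_*\le0$, we have $0<\arg a_*\le\pi/2$ and
\[
 |a_*|-\Re a_*=2\pi(|\lambda_*|-|\Im\lambda_*|)<c^2/2 .
\]
So $a_*\in\Omega$. By the hypothesis on the arguments, $a_*$ lies inside the half-plane of every $B_j$ except the term $B_*$ belonging to $\lambda_*$. The identity \eqref{B} extends to $\Omega\cap\{0\le\arg a<\arg a_*\}$, and it shows that $B_*$ continues analytically to a neighborhood of $a_*$.

Thus, on a half-disc centered at $2\pi\ii$, the function $\Phi$ solves a linear differential equation, possibly of order zero. Its coefficients and right side are analytic on the whole disc, and its leading coefficient does not vanish there. So $\Phi$ continues to that disc and, by periodicity, to a disc about $0$. Then $S$ has moments of all orders, and so does $X$. This contradicts $\Ft(x)\sim Ax^{-\alpha}$.
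\end{proof}

\begin{example}[A complex eigenvalue sets the optimum]
Let the process pass through five phases of rate $1$ in turn, and then start again with probability $4^{-5}$. The rates of $G$ are $1-\e^{2\pi\ii j/5}/4$. For $j=0,\pm1,\pm2$, the values of $|\lambda_j|-|\Im\lambda_j|$ are $0.75$, $0.715\ldots$ and $1.064\ldots$, and $j=1$ has the smallest argument. By Theorem \ref{angle}, the best accuracy on $\N$ is set by this complex rate. It is strictly below the value $2\sqrt{0.75\,\pi}$ suggested by the dominant eigenvalue.
\end{example}

\begin{example}[Zeta weights need not be optimal]\label{tiling}
Let $\Gt(y)=(1-b)\e^{-2y}+b\e^{-y}$, where $b/(1-b)=2^{-\alpha-1}$. By \eqref{zetaexact} and linearity, zeta type $(1,1)$ has accuracy $2\sqrt\pi$.

Now let $\mathbb P(S=n)$ be proportional to $n^{-\alpha-1}$ when the exponent of $2$ in $n$ is even, and zero otherwise. Write $Y=VY'$, where $Y'$ is exponential with rate $2$ and $V$ is independent of it, with $\mathbb P(V=2)=b=1-\mathbb P(V=1)$. Each positive integer is uniquely of the form $n$ or $2n$ with $n$ in the support of $S$. So $SV$ has exactly the zeta distribution with parameter $\alpha+1$. For the corresponding $A$, the accuracy of $S$ is $2\sqrt{2\pi}$, although its support omits a third of the integers.
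\end{example}

\begin{example}[Lognormal scaling]
Let $G$ be $\mathrm{Erlang}(k,\lambda)$, and let $F_1$ be its mixture with a lognormal variable $S_1$ of density $h$. \citet[Example 4.5]{RX} show that rounding $S_1$ preserves the tail to first order. In fact, scalings on $\N$ achieve $\Ft-\Ft_1=O(\e^{-c\sqrt x})$ for every $c<2\sqrt{\pi\lambda}$, and for no $c>2\sqrt{\pi\lambda}$.
\end{example}

\begin{proof}
For $|\theta|\le\pi/2$ we have $|h(r\e^{\ii\theta})|\le Ch(r)\le Cr^{-2}$. So the proof of Proposition \ref{upper} applies to masses equal to $h(n)$ for large $n$. The same bound lets us rotate the path of integration in $\E\e^{-aS_1}$ and continue this function to a neighborhood of $2\pi\ii$.

If $c>2\sqrt{\pi\lambda}$ were possible, Lemma \ref{transfer}(ii) would make $\Psi$ analytic near $0$ and near $2\pi\ii$. Then $\E\e^{-aS}$ would be analytic near $2\pi\ii$, and by periodicity near $0$. So $\E\e^{-aS_1}$ would be analytic near $0$, which is false because $S_1$ has no exponential moment.
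\end{proof}

\subsection{Non-lattice supports}

We now allow the support to be chosen as well as the weights. For Erlang $G$, Theorem \ref{converse} shows that nothing is gained over a grid that is equally spaced in $s^\rho$.

\begin{corollary}\label{gaps}
Let $G$ be $\mathrm{Erlang}(k,\lambda)$, and let $H$ be carried by points $s_1<s_2<\cdots$ with
\[
 \limsup_{n\to\infty}\,(s_{n+1}^\rho-s_n^\rho)\ge\Delta .
\]
This holds in particular if $\limsup s_n^\rho/n\ge\Delta$. Then $\acc_\rho(H)\le c_\rho(\Delta)$. If $H$ is of zeta type $(\rho,\Delta)$, equality holds both here and in \eqref{sharp}.
\end{corollary}

\begin{proof}
If $\acc_\rho(H)>c_\rho(\Delta)$, then Theorem \ref{converse} applies with some smaller value of $\Delta$, and its last assertion contradicts the assumed gaps. For zeta type, Proposition \ref{upper} gives the reverse inequality. In that case $\Ht(s)/(\kappa s^{-\alpha})$ jumps by $(\alpha\Delta/\rho)s_n^{-\rho}$ at $s_n$ for large $n$. So the left side of \eqref{sharp} is at least $\alpha\Delta/(2\rho)$.
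\end{proof}

Our last bound holds for every PH distribution and at every level $x$. It needs $H$ to be discrete only on one window of scales.

\begin{theorem}\label{universal}
For every PH distribution $G$ and all $\alpha,A>0$ there are constants $b>1$ and $C$ with the following property. Let $x\ge2$ and $1\le\sigma\le x$. If the restriction of $H$ to $[\sigma/b,b\sigma]$ is carried by $n$ points, then
\[
 \int_x^\infty|R_H(y)|\dd y\ge\exp\Big\{-C\Big(n+\frac x\sigma+\log x\Big)\Big\}.
\]
In particular, if the support of $H$ has $O(s^\rho)$ points in $(0,s]$ as $s\to\infty$, then the integral is at least $\exp(-C'x^\gamma)$ for some $C'$ and all $x\ge2$, and $\acc_\rho(H)<\infty$.
\end{theorem}

\begin{proof}
Call the integral $\varepsilon$; we may assume $\varepsilon\le1$. The Laplace transform of $\Gt$ is a rational function $N/Q$, where $Q$ is monic of some degree $p$, its zeros are the points $-\lambda_j$, and $\deg N<p$. The Laplace transform of $\Ft$ is
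\[
 \widehat F(z)=\int_0^\infty\frac{sN(sz)}{Q(sz)}\dd H(s),\qquad\Re z>0 .
\]
Choose $b$ with $8/b\le|\lambda_j|\le b/8$ for all $j$. Let $s_1,\dots,s_n$ be the points in the window, and put $\Pi(z)=\prod_{l\le n}Q(s_lz)$. We work in the annulus $1/4\le\sigma|z|\le4$. If $s$ is outside the window, then $|sz|\le\frac12\min_j|\lambda_j|$ or $|sz|\ge2\max_j|\lambda_j|$, so the integrand is analytic and at most $C\sigma$ in modulus. The remaining poles are cancelled by $\Pi$. Hence $\Pi\widehat F$ continues to the annulus, where $|\Pi|\le C^n$ and $|\Pi\widehat F|\le C^{n+1}\sigma$.

Define
\begin{align*}
 J_\pm(z)&=\frac1{\Gamma(\alpha)}\int_0^{\infty\e^{\pm\ii\pi/3}}\frac{t^{\alpha-1}\e^{-xt}}{z+t}\dd t,\\
 f_\pm(z)&=\Pi(z)\Big(\e^{xz}\widehat F(z)-\int_0^x\e^{(x-y)z}\,\Ft(y)\dd y-AJ_\pm(z)\Big).
\end{align*}
For $\Re z>0$, rotating the rays to the real axis gives $J_\pm(z)=\int_x^\infty\e^{(x-y)z}y^{-\alpha}\dd y$. Hence
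\[
 f_\pm(z)=\Pi(z)\int_x^\infty\e^{(x-y)z}R_H(y)\dd y .
\]
By continuity, $|f_\pm|\le C^n\varepsilon$ where the annulus meets the imaginary axis.

Consider the part of the annulus with $\pi/2\le\arg z\le5\pi/4$. There $\Re z\le0$, and $|z+t|\ge|z|\sin(\pi/12)$ for $t$ on the ray defining $J_+$. So $f_+$ is analytic there, with $|f_+|\le C^{n+1}x$. After scaling by $\sigma$ this is a fixed domain. Theorem \ref{twoconst} therefore gives an absolute constant $h>0$ such that
\[
 |f_+(-t)|\le C^{n+1}x\,\varepsilon^h,\qquad 1/\sigma\le t\le2/\sigma .
\]
By symmetry the same bound holds for $f_-$.

On the other hand, the residue theorem gives
\[
 |f_+(-t)-f_-(-t)|=\frac{2\pi A}{\Gamma(\alpha)}\,t^{\alpha-1}\e^{-xt}\,|\Pi(-t)| .
\]
As a polynomial in $\sigma z$, $\Pi$ has degree $np$ and leading coefficient at least $b^{-np}$. By Chebyshev's bound in the Appendix, $|\Pi(-t)|\ge(4b)^{-np}$ for some $t\in[1/\sigma,2/\sigma]$. At that point $t^{\alpha-1}\ge x^{-\alpha}/2$, so
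\[
 (4b)^{-np}\,x^{-\alpha}\e^{-2x/\sigma}\le C^{n+1}x\,\varepsilon^h .
\]
This is the stated inequality. For the last assertion take $\sigma=x^{1-\gamma}$, so that $n=O(x^\gamma)$ and $x/\sigma=x^\gamma$.
\end{proof}

Together with Proposition \ref{upper}, this shows that $\gamma=\rho/(1+\rho)$ is the optimal power of $x$ for every PH distribution.

\section{Conclusion}\label{conclusion}

Discrete scaling can reproduce a Pareto tail far more closely than the first-order theory indicates, and the density of the support sets the limit. With $O(s^\rho)$ points below $s$, the best remainder is a stretched exponential of index $\rho/(1+\rho)$ for every PH distribution. For Erlang distributions the constant in the exponent is \eqref{crho}, and the optimal scalings are also extremal in the converse of Breiman's lemma. On the integers, again for Erlang distributions, zeta weights have the smallest possible asymptotic amplitude.

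We have not found the best constant for a general PH distribution. Example \ref{tiling} shows that, with several real rates, zeta weights no longer give the answer.

\begin{thebibliography}{99}
\small

\bibitem[Albrecher et~al.(2021)]{ABBY}
Albrecher, H., M.~Bladt, M.~Bladt and J.~Yslas (2021). Continuous scaled phase-type distributions. arXiv:2103.02457.

\bibitem[arXiv:2612.31705(2026)]{SGA}
arXiv:2612.31705 (2026). Sharp Gaussian approximation on the line. Preprint.

\bibitem[Beylkin and Monz\'on(2010)]{BM}
Beylkin, G. and L.~Monz\'on (2010). Approximation by exponential sums revisited. \emph{Appl. Comput. Harmon. Anal.} 28, 131--149.

\bibitem[Bladt et~al.(2015)]{BNS}
Bladt, M., B.~F. Nielsen and G.~Samorodnitsky (2015). Calculation of ruin probabilities for a dense class of heavy tailed distributions. \emph{Scand. Actuar. J.}, 573--591.

\bibitem[Braess and Hackbusch(2005)]{BH}
Braess, D. and W.~Hackbusch (2005). Approximation of $1/x$ by exponential sums in $[1,\infty)$. \emph{IMA J. Numer. Anal.} 25, 685--697.

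\bibitem[Debruyne and Vindas(2018)]{DV}
Debruyne, G. and J.~Vindas (2018). Optimal Tauberian constant in Ingham's theorem for Laplace transforms. \emph{Israel J. Math.} 228, 557--586.

\bibitem[Graham and Vaaler(1981)]{GV}
Graham, S.~W. and J.~D. Vaaler (1981). A class of extremal functions for the Fourier transform. \emph{Trans. Amer. Math. Soc.} 265, 283--302.

\bibitem[Jacobsen et~al.(2009)]{JMRS}
Jacobsen, M., T.~Mikosch, J.~Rosi\'nski and G.~Samorodnitsky (2009). Inverse problems for regular variation of linear filters, a cancellation property for $\sigma$-finite measures and identification of stable laws. \emph{Ann. Appl. Probab.} 19, 210--242.

\bibitem[Korevaar(2004)]{Korevaar}
Korevaar, J. (2004). \emph{Tauberian Theory: A Century of Developments}. Springer.

\bibitem[McLean(2016)]{McLean}
McLean, W. (2016). Exponential sum approximations for $t^{-\beta}$. arXiv:1606.00123.

\bibitem[Olver et~al.(2010)]{NIST}
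Olver, F.~W.~J., D.~W. Lozier, R.~F. Boisvert and C.~W. Clark (Eds.) (2010). \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press.

\bibitem[Ransford(1995)]{Ransford}
Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

\bibitem[Rojas-Nandayapa and Xie(2015)]{RX}
Rojas-Nandayapa, L. and W.~Xie (2015). Asymptotic tail behavior of phase-type scale mixture distributions. arXiv:1502.01811.

\bibitem[Vaaler(1985)]{Vaaler}
Vaaler, J.~D. (1985). Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} 12, 183--216.

\bibitem[Wright(1935)]{Wright}
Wright, E.~M. (1935). The asymptotic expansion of the generalized Bessel function. \emph{Proc. London Math. Soc.} (2) 38, 257--270.

\end{thebibliography}

\section{Appendix}

We collect the classical facts used above.

\begin{theorem}[Beurling; see \citealp{Vaaler}]\label{beurling}
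For every $L>0$ there is an entire function $B$ of exponential type $L$, real and bounded on $\mathbb R$, such that $B\ge\mathbf 1_{[0,\infty)}$ on $\mathbb R$ and $\int_{\mathbb R}(B-\mathbf 1_{[0,\infty)})=\pi/L$.
\end{theorem}

\begin{theorem}[Two-constants theorem; see \citealp{Ransford}]\label{twoconst}
Let $\mathcal U$ be a Jordan domain, $I$ a nontrivial boundary arc and $E\subset\mathcal U$ a compact set. There is $h>0$ with the following property. If $f$ is analytic in $\mathcal U$ and continuous on its closure, $|f|\le M$ in $\mathcal U$, and $|f|\le\varepsilon M$ on $I$ with $\varepsilon\le1$, then $|f|\le\varepsilon^hM$ on $E$.
\end{theorem}

Chebyshev's bound states that a monic polynomial of degree $d$ has modulus at least $4^{-d}$ somewhere on each real interval of length one. We use the Phragm\'en--Lindel\"of principle in this form: an analytic function of at most exponential growth on a truncated sector of opening less than $\pi$ is bounded if it is continuous up to the boundary and bounded there.

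The following facts on modified Bessel functions come from \citet[Sections 10.25, 10.32 and 10.40]{NIST}. For $\nu>0$, $\Re z>0$, $\Re a\ge0$ and $a\ne0$,
\begin{equation}\label{Kint}
 \int_0^\infty s^{-\nu-1}\e^{-z/s-as}\dd s=2(a/z)^{\nu/2}K_\nu(2\sqrt{az}),
\end{equation}
where the case $\Re a=0$ follows by continuity. Moreover, $K_\nu(z)\sim\sqrt{\pi/(2z)}\,\e^{-z}$ as $|z|\to\infty$, uniformly in $\Re z\ge0$. For $m\in\N$ put
\[
 \omega_m(z)=\sum_{n\ge0}\frac{z^n}{n!\,\Gamma(m+n)}=z^{(1-m)/2}I_{m-1}(2\sqrt z).
\]
Then $\omega_m'=\omega_{m+1}$, and
\begin{equation}\label{omega}
 |\omega_m(z)|\le C\e^{2|\Re\sqrt z|},\qquad
 \omega_m(z)\sim\frac{z^{1/4-m/2}\,\e^{2\sqrt z}}{2\sqrt\pi}.
\end{equation}
The bound holds for all $z$. The equivalence holds as $|z|\to\infty$, uniformly in $|\arg z|\le\pi-\eta$ for each $\eta>0$.

\end{document}
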